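# A Short Proof of Existence and Optimality Conditions for Parameter Control of Convection-Diffusion Problems around Rigid Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tonn, Urban and Volkwein proved existence of minimizers and first-order optimality conditions for a convection-diffusion problem in which finitely many parameters enter the coefficients and the cost depends on the flux through the surface of rigid bodies. We derive both results by testing one identity with two functions. The proof uses no weak compactness, constraint qualification, multiplier theorem or derivative of the state. The setting is a bounded Lipschitz domain, a compact convex parameter set, uniformly coercive forms and a differentiable cost. The coefficients are continuous in the parameter for existence and differentiable for the optimality conditions, and their increments obey bounds that are uniform in space. The original proofs use such bounds tacitly, and two examples show that they cannot be omitted.

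*Mathematics Subject Classification.* 49J20, 49K20.

*Key words and phrases.* Control in coefficients, boundary flux, adjoint equation.

## 1. Introduction

The performance of a ship propeller is determined by forces on the surface of its blades. With this application in mind, Tonn, Urban and Volkwein [10] studied a stationary convection-diffusion equation outside a set $B$ of rigid bodies. A parameter $\mu$ in the coefficients is to be chosen so as to minimize

$$\frac12\int_{\partial B}\big|F\big(n\cdot A(\cdot,\mu)\nabla u\big)\big|^2\,\mathrm ds+\frac\kappa2\,|\mu-\mu^\circ|^2 .$$

The state $u$ need not belong to $H^2$, so its flux is only known to lie in $H^{-1/2}(\partial B)$. The operator $F$ maps this space into $L_2(\partial B)$.

The main result of [10] has two parts. A minimizer exists (Theorem 3.1 there), and every local minimizer has a unique Lagrange multiplier, which solves an adjoint system and satisfies a variational inequality (Theorems 4.7 and 4.8). Existence is proved by passing to weak limits along a minimizing sequence. For the second part, the cost and the constraint are differentiated on the product of the state and parameter spaces, and a regular point condition is checked. The multiplier theorem of Maurer and Zowe [8] is then applied, and the adjoint boundary conditions are recovered with special test functions.

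We replace these steps by the identity (3.1) for the difference of two fluxes. Testing it with the difference of the states shows that the flux is continuous in $\mu$, which gives existence. Testing it with the adjoint state gives the gradient of the cost, and hence the optimality conditions.

The ideas combined here are known in other settings. Writing a flux as the residual of a weak formulation is classical [9, Chapter 4]. It is used for output functionals by Giles and Süli [4] and for drag minimization by Dedè [3], and it occurs in [10, (2.7)] as a constraint. The identity (3.1), tested with an adjoint solution, is a form of Alessandrini's identity [1]; see [11, Section 4.7] for its use in proving continuity of the Dirichlet-to-Neumann map. Ito, Kunisch and Peichl [6] showed in shape optimization how to differentiate a cost using only Lipschitz continuity of the state, and Section 4 follows their idea. Our contribution is the observation that these devices prove the result of [10] directly. The usual reduced approach [2], [5, Section 1.6] would also need the implicit function theorem and a linearized state equation. The averaged adjoint method [7] would need a family of adjoint states and a passage to the limit in it.

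One point about the hypotheses must be made plainly. We state two bounds, (2.4) and (4.1), that are not spelled out in [10]. The proofs there use stronger properties (Remarks 2.1 and 4.1), and the respective theorems are false if the bounds are omitted. All our other hypotheses are those of [10] or weaker.

Section 2 sets up the problem. Sections 3 and 4 prove existence and the optimality conditions. Section 5, on which these proofs do not depend, contains the two counterexamples.

## 2. Problem formulation

### 2.1. Preliminaries and notation

Let $\Omega\subset\mathbb R^2$ be bounded and open, let $B\subset\Omega$ be compact, and put $\Omega_B=\Omega\setminus B$. We take the boundary of $\Omega_B$ to be Lipschitz, the standard setting for the trace theory used in [10]. The outer boundary $\Gamma=\partial\Omega$ is divided into a Dirichlet part $\Gamma_{\rm D}$ and a Neumann part $\Gamma_{\rm N}$. We set

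$$V=H^1(\Omega_B),\qquad V_{\rm D}=\{\varphi\in V:\varphi=0\text{ on }\Gamma_{\rm D}\},\qquad V_0=\{\varphi\in V_{\rm D}:\varphi=0\text{ on }\partial B\}.$$

Two standard facts are needed [9, Chapters 2 and 3].

- *Lax-Milgram theorem.* If $a$ is a bounded coercive bilinear form on a Hilbert space $H$ and $\ell\in H'$, then $a(u,\cdot)=\ell$ has exactly one solution $u\in H$.
- *Trace theorem.* The trace operator maps $V$ boundedly onto $H^{1/2}(\partial\Omega_B)$.

Multiplication by a cutoff function shows that the trace on $\partial B$ maps $V_{\rm D}$ onto $H^{1/2}(\partial B)$. Its kernel is $V_0$. We give $H^{1/2}(\partial B)$ the equivalent norm of $V_{\rm D}/V_0$, so that, isometrically,

$$H^{-1/2}(\partial B)=\{v\in V_{\rm D}' : v=0\text{ on }V_0\}. \tag{2.1}$$

Accordingly, $\langle v,\varphi\rangle$ denotes the pairing of $v$ with either $\varphi\in V_{\rm D}$ or its trace on $\partial B$.

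For a pair $K=(A,b)$ consisting of a matrix field and a vector field, let

$$a[K](\varphi,\psi)=\int_{\Omega_B}\big(A\nabla\varphi\cdot\nabla\psi+(b\cdot\nabla\varphi)\,\psi\big)\,\mathrm d\mathbf x .$$

This expression is linear in $K$. With $|\cdot|$ denoting Euclidean norms, the Cauchy-Schwarz inequality gives

$$|a[K](\varphi,\psi)|\le\big\|\,|K|\,\nabla\varphi\big\|_{L_2}\|\psi\|_V . \tag{2.2}$$

### 2.2. The state equation

For $\mu\in D_{\rm ad}\subset\mathbb R^N$, the state solves

$$\begin{aligned}
-\nabla\cdot(A(\cdot,\mu)\nabla u)+b(\cdot,\mu)\cdot\nabla u&=f&&\text{in }\Omega_B,\\
u&=0&&\text{on }\partial B\cup\Gamma_{\rm D},\\
n\cdot A(\cdot,\mu)\nabla u&=g&&\text{on }\Gamma_{\rm N},
\end{aligned}\tag{2.3}$$

where $n$ is the outward normal of $\Omega_B$. We abbreviate

$$K_\mu=(A(\cdot,\mu),b(\cdot,\mu)),\qquad a_\mu=a[K_\mu],\qquad \ell(\varphi)=\int_{\Omega_B}f\varphi\,\mathrm d\mathbf x+\int_{\Gamma_{\rm N}}g\varphi\,\mathrm ds .$$

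**Assumption 1.**

1) *$f\in L_2(\Omega_B)$, $g\in L_2(\Gamma_{\rm N})$, and $F:H^{-1/2}(\partial B)\to L_2(\partial B)$ is continuous.*
2) *$D_{\rm ad}$ is nonempty, compact and convex.*
3) *Each $a_\mu$ is bounded on $V\times V$. There is $c>0$ with $a_\mu(\varphi,\varphi)\ge c\|\varphi\|_V^2$ for all $\varphi\in V_0$ and $\mu\in D_{\rm ad}$.*
4) *$A$ and $b$ are continuous on $\Omega_B\times D_{\rm ad}$, and for each $\mu\in D_{\rm ad}$,*
$$\|K_\nu-K_\mu\|_{L_\infty}=O(1)\qquad\text{as }\nu\to\mu\text{ in }D_{\rm ad}. \tag{2.4}$$

**Remark 2.1.** In [10], $A$ is continuous on the compact set $\overline\Omega_B\times D_{\rm ad}$. Thus (2.4) concerns only $b$, and it holds whenever $b$ is bounded. The limit [10, (3.13)], obtained there by analogy with (3.10), uses the stronger property $\|b(\cdot,\nu)-b(\cdot,\mu)\|_{L_\infty}\to0$. We do not need three other hypotheses of [10]: symmetry of $A$, coercivity on all of $V_{\rm D}$, and weak lower semicontinuity of the cost. ◊

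### 2.3. The optimal control problem

By the Lax-Milgram theorem, (2.3) has a unique weak solution, that is, a unique $u_\mu\in V_0$ with $a_\mu(u_\mu,\cdot)=\ell$ on $V_0$. In view of (2.1),

$$v_\mu:=a_\mu(u_\mu,\cdot)-\ell\ \in H^{-1/2}(\partial B). \tag{2.5}$$

This is the definition of the flux $n\cdot A(\cdot,\mu)\nabla u_\mu$ on $\partial B$ through Green's formula, and it agrees with [10, (2.7)].

Given $\kappa\ge0$ and $\mu^\circ\in\mathbb R^N$, put $G(v)=\frac12\|F(v)\|^2_{L_2(\partial B)}$. The feasible pairs of the control problem are the pairs $(u_\mu,\mu)$ with $\mu\in D_{\rm ad}$, and the problem is

$$\text{minimize}\quad J^{\rm red}(\mu):=G(v_\mu)+\frac\kappa2|\mu-\mu^\circ|^2\quad\text{over all feasible pairs }(u_\mu,\mu). \tag{P}$$

Local solutions are understood in the topology of $V_0\times\mathbb R^N$.

## 3. Existence of optimal solutions

We first compare the states and fluxes belonging to two parameters.

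**Lemma 3.1.** *Let Assumption 1 hold and fix $\mu\in D_{\rm ad}$. For $\nu\in D_{\rm ad}$, put $w_\nu=u_\nu-u_\mu$ and $\delta_\nu=\big\|\,|K_\nu-K_\mu|\,\nabla u_\mu\big\|_{L_2}$. Then*

$$v_\nu-v_\mu=a_\nu(w_\nu,\cdot)+(a_\nu-a_\mu)(u_\mu,\cdot)\qquad\text{in }V_{\rm D}', \tag{3.1}$$

*and*

$$\|w_\nu\|_V+\|v_\nu-v_\mu\|_{H^{-1/2}(\partial B)}=O(\delta_\nu)\qquad\text{as }\nu\to\mu. \tag{3.2}$$

*Proof.* Subtracting the formulas (2.5) for $\nu$ and $\mu$ gives (3.1). By (2.2), its last term has norm at most $\delta_\nu$. Test (3.1) with $w_\nu\in V_0$. The left-hand side vanishes, so coercivity yields $\|w_\nu\|_V\le\delta_\nu/c$. Taking norms in (3.1) now gives

$$\|v_\nu-v_\mu\|_{H^{-1/2}(\partial B)}\le\big(\|a_\nu\|/c+1\big)\,\delta_\nu .$$

Finally, $\|a_\nu\|\le\|a_\mu\|+\|K_\nu-K_\mu\|_{L_\infty}=O(1)$ by (2.2) and (2.4). □

**Theorem 3.2.** *Under Assumption 1, the map $\mu\mapsto(u_\mu,v_\mu)$ is continuous from $D_{\rm ad}$ to $V_0\times H^{-1/2}(\partial B)$, and* (P) *has a global solution.*

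*Proof.* As $\nu\to\mu$, the functions $K_\nu-K_\mu$ tend to zero pointwise and are uniformly bounded by (2.4). Hence $\delta_\nu\to0$ by dominated convergence, and (3.2) gives continuity. Thus $J^{\rm red}$ is continuous on the nonempty compact set $D_{\rm ad}$ and attains its minimum. □

## 4. First-order necessary optimality conditions

### 4.1. Differentiability properties

To differentiate $J^{\rm red}$ we need derivatives of the data.

**Assumption 2.**

1) *$F$ is Fréchet differentiable.*
2) *For each $\mathbf x\in\Omega_B$, the map $\mu\mapsto K_\mu(\mathbf x)$ is differentiable on $D_{\rm ad}$. For each $\mu\in D_{\rm ad}$, the partial derivatives $\partial_kK_\mu=(A_k,b_k)$, $1\le k\le N$, belong to $L_\infty(\Omega_B)$, and*
$$\|K_\nu-K_\mu\|_{L_\infty}=O(|\nu-\mu|)\qquad\text{as }\nu\to\mu\text{ in }D_{\rm ad}. \tag{4.1}$$

**Remark 4.1.** Assumption 2 of [10] requires the derivatives of the coefficients to be bounded for all $\mu$. If this means a common bound, then (4.1) follows from the mean value inequality. In any case, the proof of [10, Lemma 4.2] uses differentiability of $\mu\mapsto K_\mu$ in the $L_\infty$-norm, which also implies (4.1). Note that (4.1) implies (2.4). ◊

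Let $F'(v)^\star:L_2(\partial B)\to H^{1/2}(\partial B)$ be the adjoint of $F'(v)$. By the chain rule,

$$G'(v_\mu)=\langle\,\cdot\,,q_\mu\rangle,\qquad q_\mu:=F'(v_\mu)^\star F(v_\mu).$$

The *adjoint system* at $\mu$ is

$$\begin{aligned}
-\nabla\cdot\big(A(\cdot,\mu)^T\nabla p+b(\cdot,\mu)p\big)&=0&&\text{in }\Omega_B,\\
n\cdot\big(A(\cdot,\mu)^T\nabla p+b(\cdot,\mu)p\big)&=0&&\text{on }\Gamma_{\rm N},\\
p&=q_\mu&&\text{on }\partial B,\\
p&=0&&\text{on }\Gamma_{\rm D}.
\end{aligned}\tag{4.2}$$

Since $a_\mu(\varphi,p)=\int_{\Omega_B}\nabla\varphi\cdot(A^T\nabla p+bp)\,\mathrm d\mathbf x$, a weak solution is a function $p\in V_{\rm D}$ with

$$a_\mu(\cdot,p)=0\ \text{ on }V_0,\qquad p=q_\mu\ \text{ on }\partial B. \tag{4.3}$$

**Proposition 4.2.** *Let Assumptions 1 and 2 hold and let $\mu\in D_{\rm ad}$. Then (4.2) has a unique weak solution $p$. Moreover,*

$$J^{\rm red}(\nu)=J^{\rm red}(\mu)+d(\mu)\cdot(\nu-\mu)+o(|\nu-\mu|)\qquad\text{as }\nu\to\mu\text{ in }D_{\rm ad},$$

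*where $d(\mu)\in\mathbb R^N$ has the components*

$$d_k(\mu)=\kappa(\mu_k-\mu_k^\circ)+a[\partial_kK_\mu](u_\mu,p).$$

*Proof.* Choose $\tilde q\in V_{\rm D}$ with trace $q_\mu$. Then (4.3) says that $p=\tilde q+p_0$, where $p_0\in V_0$ and $a_\mu(\cdot,p_0)=-a_\mu(\cdot,\tilde q)$ on $V_0$. The Lax-Milgram theorem gives exactly one such $p_0$.

Put $h=\nu-\mu$. By (4.1) and (3.2), both $w_\nu$ and $v_\nu-v_\mu$ have norm $O(|h|)$. Since $p$ has trace $q_\mu$, it follows that

$$G(v_\nu)-G(v_\mu)=\langle v_\nu-v_\mu,p\rangle+o(|h|).$$

Test (3.1) with $p$. Because $a_\mu(w_\nu,p)=0$, we obtain

$$\langle v_\nu-v_\mu,p\rangle=(a_\nu-a_\mu)(w_\nu,p)+(a_\nu-a_\mu)(u_\mu,p).$$

The first term on the right is $O(|h|^2)$ by (2.2) and (4.1). For the second, let $R_\nu=K_\nu-K_\mu-\sum_kh_k\partial_kK_\mu$. By Assumption 2, $R_\nu/|h|$ is uniformly bounded for small $h\neq0$ and tends to zero pointwise. Hence (2.2) and dominated convergence give

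$$(a_\nu-a_\mu)(u_\mu,p)=\sum_{k=1}^Nh_k\,a[\partial_kK_\mu](u_\mu,p)+o(|h|). \tag{4.4}$$

It remains to add the increment $\kappa(\mu-\mu^\circ)\cdot h+\frac\kappa2|h|^2$ of the regularization term. □

### 4.2. Optimality condition

On $V_0\times H^{-1/2}(\partial B)\times D_{\rm ad}\times V_{\rm D}$ consider

$$L(u,v,\mu,p)=G(v)+\frac\kappa2|\mu-\mu^\circ|^2+a_\mu(u,p)-\langle v,p\rangle-\ell(p).$$

This is the Lagrange functional of [10], with the flux written as a separate variable $v$. A *Lagrange multiplier* for a feasible pair $(u^*,\mu^*)$ is a function $p\in V_{\rm D}$ such that, at $(u^*,v_{\mu^*},\mu^*,p)$,

$$L_u=0,\qquad L_v=0,\qquad L_p=0,\qquad L_\mu\cdot(\mu-\mu^*)\ge0\quad\text{for all }\mu\in D_{\rm ad}.$$

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, and let $(u^*,\mu^*)$ be a local solution of* (P). *Then there is exactly one Lagrange multiplier $p^*$. It is the weak solution of the adjoint system (4.2) at $\mu^*$, and*

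$$\sum_{k=1}^N(\mu_k-\mu_k^*)\left(\kappa(\mu^*_k-\mu_k^\circ)+\int_{\Omega_B}\big(A_k\nabla u^*\cdot\nabla p^*+(b_k\cdot\nabla u^*)\,p^*\big)\,\mathrm d\mathbf x\right)\ge0 \tag{4.5}$$

*for all $\mu\in D_{\rm ad}$, where $(A_k,b_k)=\partial_kK_{\mu^*}$.*

*Proof.* The equation $L_p=0$ is (2.5). The equations $L_u=0$ and $L_v=0$ are the two parts of (4.3), so they have a unique solution $p^*$. At this point $L_\mu=d(\mu^*)$ by (4.4). The remaining condition is therefore $d(\mu^*)\cdot(\mu-\mu^*)\ge0$, which is (4.5).

Since $\nu\mapsto u_\nu$ is continuous, $\mu^*$ is a local minimizer of $J^{\rm red}$ on the convex set $D_{\rm ad}$. For $\mu\in D_{\rm ad}$ and small $t>0$, Proposition 4.2 yields

$$0\le J^{\rm red}\big(\mu^*+t(\mu-\mu^*)\big)-J^{\rm red}(\mu^*)=t\,d(\mu^*)\cdot(\mu-\mu^*)+o(t).$$

Divide by $t$ and let $t\downarrow0$. □

**Remark 4.4.** In [10], $v=n\cdot A\nabla u$ is substituted into $L$ before differentiating. This gives the same unique multiplier. Indeed, stationarity in the state then reads [10, (4.8)]

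$$a_{\mu^*}(z,p)+\langle n\cdot A(\cdot,\mu^*)\nabla z,\ q_{\mu^*}-p\rangle=0$$

for those $z\in V_0$ whose flux is defined. The function $p^*$ satisfies this by (4.3). Suppose that $p^*+y$, with $y\in V_{\rm D}$, does as well, and take for $z$ the state at $\mu^*$ with data $(f,g)=(y,0)$. Subtracting the two equations and using (2.5) for $z$ gives

$$0=a_{\mu^*}(z,y)-\langle n\cdot A(\cdot,\mu^*)\nabla z,y\rangle=\|y\|_{L_2}^2 .$$

The additional boundary terms in the $\mu$-derivative [10, (4.14)] are paired with $q_{\mu^*}-p^*|_{\partial B}=0$, so that inequality is (4.5). ◊

**Remark 4.5.** Differentiability of the state [10, Theorem 4.3] was not used above, but it also follows from (3.1) under Assumptions 1 and 2. Define $z_k^\mu\in V_0$ by $a_\mu(z_k^\mu,\cdot)=-a[\partial_kK_\mu](u_\mu,\cdot)$ on $V_0$, and put $z=\sum_kh_kz_k^\mu$. On $V_0$,

$$a_\nu(w_\nu-z,\cdot)=-a[R_\nu](u_\mu,\cdot)-a[K_\nu-K_\mu](z,\cdot).$$

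The right-hand side has norm $o(|h|)$, so $\|w_\nu-z\|_V=o(|h|)$ by coercivity.

If, in addition, each $\partial_kK_\nu$ is pointwise continuous in $\nu$ and locally bounded in $L_\infty$, the state map is $C^1$. Indeed, on $V_0$,

$$a_\nu(z_k^\nu-z_k^\mu,\cdot)=-a[\partial_kK_\nu](w_\nu,\cdot)-a[\partial_kK_\nu-\partial_kK_\mu](u_\mu,\cdot)-a[K_\nu-K_\mu](z_k^\mu,\cdot),$$

and the right-hand side tends to zero in norm by (2.2), Theorem 3.2 and dominated convergence. ◊

## 5. Two examples

We show that (2.4) cannot be dropped from Theorem 3.2, nor (4.1) from Theorem 4.3. In both examples $\Omega=\{|\mathbf x|<2\}$, $B=\{|\mathbf x|\le1\}$, $D_{\rm ad}=[0,\frac14]$ and $\kappa=1$. We use polar coordinates $(r,\theta)$ and fix a smooth function $\rho\ge0$ on $\mathbb R$ with compact support in $(0,1)$ and integral $1$.

The total flux through $\partial B$ is denoted by $\langle v,1\rangle$. In both examples $F(v)$ is a constant function depending affinely on $\langle v,1\rangle$. Thus $F$ is smooth and $G$ is weakly continuous.

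### 5.1. Failure of existence without (2.4)

Let $\Gamma_{\rm D}$ and $\Gamma_{\rm N}$ be the upper and lower halves of $\Gamma$. Take $A=I$, $f=0$, $g=1$, $\mu^\circ=0$ and $F(v)=\langle v,1\rangle$. Let $b(\cdot,0)=0$ and

$$b(\mathbf x,\mu)=\mu^{-2}\rho\Big(\frac{2-r}{\mu}\Big)(-x_2,x_1)\qquad(\mu>0).$$

This field vanishes near every point $(\mathbf x,0)$ with $\mathbf x\in\Omega_B$, so it is continuous on $\Omega_B\times D_{\rm ad}$. The operator $b\cdot\nabla$ is a radial function times $\partial_\theta$. Hence $a_\mu(\varphi,\varphi)=\|\nabla\varphi\|^2_{L_2}$, and the forms are uniformly coercive on $V_{\rm D}$ by Poincaré's inequality. In particular, the states are bounded in $V$, and all hypotheses listed in [10, Theorem 3.1] hold.

Testing (2.5) with $\log(2/r)$ gives

$$\langle v_\mu,1\rangle\log2=-\int_0^{2\pi}u_\mu(2,\theta)\,\mathrm d\theta=-\tfrac12\ell(u_\mu). \tag{5.1}$$

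Since $\ell(u_\mu)=\|\nabla u_\mu\|_{L_2}^2>0$, the cost is positive on $D_{\rm ad}$.

For $\psi\in C_c^\infty(\pi,2\pi)$, put $m_\mu(r)=\int_\pi^{2\pi} u_\mu(r,\theta)\psi'(\theta)\,\mathrm d\theta$. Test the state equation with $\mu\,(r-1)\psi(\theta)\in V_0$ and integrate the convection term by parts in $\theta$. This gives

$$\int_1^2\frac1\mu\,\rho\Big(\frac{2-r}\mu\Big)\,r(r-1)\,m_\mu(r)\,\mathrm dr=O(\mu).$$

By the Cauchy-Schwarz inequality, $|m_\mu(r)-m_\mu(2)|\le C\sqrt{2-r}$ with $C$ independent of $\mu$. Therefore $m_\mu(2)\to0$ as $\mu\downarrow0$.

Choose $\mu_j\downarrow0$ with $u_{\mu_j}\rightharpoonup\bar u$ in $V_0$. Then $\int_\pi^{2\pi}\bar u(2,\theta)\psi'(\theta)\,\mathrm d\theta=0$ for every $\psi$ as above. The trace of $\bar u$ is thus constant on $\Gamma_{\rm N}$ and zero on $\Gamma_{\rm D}$. The indicator function of a half circle is not in $H^{1/2}(\Gamma)$, so the constant is zero. Hence $\ell(u_{\mu_j})\to0$, and $J^{\rm red}(\mu_j)\to0$ by (5.1). The infimum is not attained.

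### 5.2. Failure of the variational inequality without (4.1)

Let $\Gamma_{\rm D}=\Gamma$, $b=0$, $\mu^\circ=1$ and $F(v)=1+\langle v,1\rangle$. Take $A=\alpha I$, where $\alpha(r,0)=1$ and

$$\frac1{\alpha(r,\mu)}=1+r\sqrt\mu\;\rho\Big(\frac{2-r}{\sqrt\mu}\Big)\qquad(\mu>0).$$

Then $\alpha$ is positive and continuous on $[1,2]\times D_{\rm ad}$. For each $r$ it is smooth in $\mu$ and constant near $\mu=0$. For each $\mu$, the derivative $\partial_\mu\alpha$ is bounded in $r$. Choose $f\in L_2(\Omega_B)$, vanishing for $r>\frac32$, with

$$\int_{\Omega_B}f\,\mathrm d\mathbf x=-1,\qquad\int_{\Omega_B}f\log(2/r)\,\mathrm d\mathbf x=0 .$$

Assumptions 1 and 2 hold apart from (4.1). So do the hypotheses of [10], if the bound on the derivatives is allowed to depend on $\mu$.

The function $\varphi_\mu(r)=\int_r^2(s\,\alpha(s,\mu))^{-1}\,\mathrm ds$ belongs to $V_{\rm D}$ and satisfies $a_\mu(\cdot,\varphi_\mu)=0$ on $V_0$. For $r\le\frac32$ it equals $\log(2/r)+\mu$. Testing (2.5) with $\varphi_\mu$ therefore gives $(\log2+\mu)\langle v_\mu,1\rangle=\mu$, and

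$$J^{\rm red}(\mu)=\pi\Big(1+\frac{\mu}{\log2+\mu}\Big)^2+\frac12(\mu-1)^2 .$$

The derivative at $0$ is $2\pi/\log2-1>0$, so $\mu^*=0$ is a local minimizer. But $\partial_\mu\alpha(\cdot,0)=0$, so (4.5) would assert that $-\mu\ge0$ for all $\mu\in[0,\frac14]$, which is false.

## 6. Conclusions

Under Assumptions 1 and 2, the existence theorem and the optimality system of [10] follow by testing (3.1) with $u_\nu-u_\mu$ and with the adjoint state. The flux is evaluated only at solutions of the state equation, where (2.5) defines it, so the lack of $H^2$-regularity causes no extra work. The examples show that some control of the coefficient increments, uniform in space, is needed for the results themselves.
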